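# Weak and Strong Learning with Many Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-valued boosting turns any algorithm that finds a slight correlation with the label into an accurate predictor of class probabilities. Under random label noise, this equivalence of weak and strong learning is known for a constant number of labels. Without noise it holds for any number. We show that with noise it extends to about $\log n$ labels, where $n$ is the size of the problem, and then fails.

First, we give a noise-tolerant boosting algorithm for $k$ labels whose cost is $k^{O(k)}$ times a fixed polynomial. It is efficient for $k=O(\log n/\log\log n)$, and we prove that no black-box booster goes further. Second, assuming that noisy parities are subexponentially hard, we construct a class that is weakly learnable in time $k^{O(\log k)}$ under every distribution and noise rate, but that takes time $2^{\Omega(k)}$ to learn at any constant noise rate. Consequently, with $\omega(\log n)$ labels, polynomial-time weak learning does not imply polynomial-time learning by any method, black-box or not.

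## 1 Introduction

Suppose that each medical record $x$ determines one of $k$ diagnoses $c(x)$, and that one recorded diagnosis in a hundred has been replaced by a random one. Suppose also that, on any population whose members do not nearly all share a diagnosis, we can find a feature that is slightly correlated with some diagnosis. Can we then learn to diagnose accurately?

For $k=2$ we can. This was shown by Kalai and Servedio [11], and Kalai [9] extended it to all probabilistic concepts in the sense of Kearns and Schapire [12]. In [10], Kalai used this *real-valued boosting* to learn nested halfspaces and uphill decision trees. He observed that it is far less well understood than classification boosting, and asked what it can provably learn.

This paper determines how far the method reaches when there are more than two class probabilities to predict. The label $y\in[k]$ equals $c(x)$ with probability $1-\eta$, and is otherwise uniformly random. Thus the class probabilities are

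$$f_j(x)=\Pr[y=j\mid x]=(1-\eta)\,I(c(x)=j)+\eta/k, \tag{1}$$

where $I(\cdot)$ is the indicator function. A weak learner must find a bounded function that has noticeable covariance with some $f_j$. Two remarks explain why (1) is the case to study.

*Remark 1.* When $\eta=0$, weak learning implies strong learning at a cost polynomial in $k$. For each pair of labels, discard the examples with other labels and apply binary boosting [18]. Then predict the label that wins all of its pairwise contests. Noise breaks this reduction, because the other classes can no longer be discarded.

*Remark 2.* For arbitrary class probabilities, the implication fails trivially once $k$ is unbounded. Take $X=\{0,\dots,n\}^{k-3}$ and $f_j(x)=x[j]/(2kn)$ for $j\le k-3$. Give the next two labels probabilities $b(x)/2$ and $(1-b(x))/2$, where $b$ is an arbitrary Boolean function, and give the last label the rest. If $\sum_j\mathrm{var}(f_j)\ge v$, then two independent points differ with probability at least $v$. Hence some $x[j]/n$ has covariance at least $v/(4k^2n^2)$ with $f_j$. Yet learning $b$ takes $\Omega(n^{k-3})$ examples. By Remark 1, no such information-theoretic obstacle exists in model (1).

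### 1.1 Few labels

The standard noise-tolerant boosters group together points whose predicted probabilities nearly agree, and run the weak learner on each group. With $k$ labels and covariance $\sigma$, this gives $(k/\sigma)^{O(k)}$ groups. For $\sigma=1/\mathrm{poly}(n)$, that bound is polynomial only when $k$ is constant. We show that it suffices for the predictions within a group to agree up to a constant *factor*.

**Result 1** *For any fixed noise rate and $k=O(\log n/\log\log n)$ labels, every efficiently weakly learnable class is efficiently learnable. At a positive noise rate, no black-box booster achieves this for $k=\omega(\log n/\log\log n)$.*

The algorithm removes the remaining differences within a group by reweighting points according to their true labels. It never sees these labels, but it can simulate a mild reweighting exactly, at the price of a higher noise rate.

### 1.2 Many labels

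A black-box lower bound leaves open whether weakly learnable classes can be learned in some other way. Our main result rules this out, under a standard assumption on learning parities with noise (LPN).

**Result 2** *Assume that low-noise LPN is subexponentially hard. For any polynomial-time computable $K(n)=\omega(\log n)$, there is a class with at most $K(n)$ labels that is weakly learnable in polynomial time, under every distribution and noise rate. However, at any fixed rational noise rate $\eta\in(0,1)$, no polynomial-time algorithm learns it even to accuracy 1%.*

The concepts are small circuits, so some complexity assumption is unavoidable. In the construction, every point displays a list of about half of the labels, one of which is correct. Usually the list is itself correlated with the label, and this satisfies the weak learner. A spread-out distribution can destroy that correlation only by almost entirely omitting some class. The omission gives noise-free polynomial equations, from which the weak learner recovers the whole concept. A learner that holds only noisy labels cannot manufacture such a distribution.

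## 2 Preliminaries: Learning with Label Noise

| Labels | Weak learning implies strong learning | The implication fails |
|---|---|---|
| Noise-free | $k\le\mathrm{poly}(n)$ (Remark 1) | |
| Random noise | $k=O(\log n/\log\log n)$ (Theorem 1) | $k=\omega(\log n/\log\log n)$, black-box (Theorem 2); $k=\omega(\log n)$, under LPN (Theorem 3) |
| Arbitrary probabilities | $k=O(1)$ (Section 2.2) | $k=\omega(1)$ (Remark 2) |

We consider a sequence of sets $X_n$ and classes $\mathcal C_n$ of concepts $c:X_n\to[k]$, where $k=k(n)$. An *example of noise rate* $\eta\in[0,1)$ is a pair $(x,y)$, with $x$ drawn from an unknown distribution $\mathcal D$ on $X_n$ and $y$ drawn as in (1). Algorithms are uniform and randomized, and they are told $\eta$. We ignore exponentially small rounding errors.

**Definition 1 (Learning).** *An algorithm* learns *the class at noise rate $\eta$ if, for every concept $c$, distribution $\mathcal D$ and $\epsilon,\delta>0$, with probability $1-\delta$ it outputs $H$ with $\Pr_{\mathcal D}[H(x)\ne c(x)]\le\epsilon$. It is* efficient *if it and $H$ run in time $\mathrm{poly}(n,k,1/\epsilon,1/\delta)$.*

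By (1), for fixed $\eta$ this is equivalent to learning the class probabilities in squared error.

### 2.1 Covariance and weak learning

Write $\pi_j=\Pr[c(x)=j]$ and $\mathrm{cov}_j(h)=\mathrm{cov}\big(h(x),I(c(x)=j)\big)$. Let $\mathrm{var}(c)=\sum_j\pi_j(1-\pi_j)$. For every label $j$,

$$1-\max_i\pi_i\ \le\ \mathrm{var}(c)\ \le\ 2(1-\pi_j). \tag{2}$$

**Definition 2 (Weak learner).** *A* weak learner with edge $\sigma=\sigma(n,v,\eta)$ *takes $v,\delta>0$ and examples of any noise rate $\eta<1$. For every concept and distribution with $\mathrm{var}(c)\ge v$, with probability $1-\delta$ it outputs $h:X_n\to[-1,1]$ and a label $j$ with $\mathrm{cov}_j(h)\ge\sigma$. It is* efficient *if $1/\sigma$ is polynomial in $n,k,1/v,1/(1-\eta)$, and it and $h$ run in time polynomial in these and $1/\delta$.*

This is the covariance condition of [10], applied to the vector $f$. Up to polynomial factors, it says that one can beat the best constant prediction in squared error. The weak learner chooses $j$. If the booster could dictate $j$, then [9] would apply to each label separately.

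From (1) we have $\mathrm{cov}(h(x),I(y=j))=(1-\eta)\,\mathrm{cov}_j(h)$. So covariances can be estimated from noisy examples, and so can the $\pi_j$. To build a weak learner, it therefore suffices to produce a list of *candidates* that, with probability at least $1/2$, contains some $h$ with $\max_j\mathrm{cov}_j(h)\ge2\sigma$. One repeats this $O(\log(1/\delta))$ times and selects the best pair $(h,j)$ on fresh data.

Two kinds of candidate will recur. If $\mathrm{var}(c)\ge v$, then for every point $x_0$,

$$\mathrm{cov}_{c(x_0)}\big(I(x=x_0)\big)\ge \frac v2\Pr[x=x_0],\qquad \max_j\ \mathrm{cov}_j\big(I(c(x)=j)\big)\ge\frac vk. \tag{3}$$

The first inequality follows from (2), and the second from the definition of $\mathrm{var}(c)$.

### 2.2 Boosting with noise

Kalai and Servedio [11] showed that a binary learner promised only accuracy $1/2+\gamma$ cannot be efficiently boosted past the noise rate as a black box, assuming one-way functions. They also showed that a covariance guarantee removes this obstacle, using the branching programs of Mansour and McAllester [14]. Related boosters appear in [9, 13, 5]. Our negative results concern the covariance guarantee, so they have no binary counterpart.

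Branching programs extend to $k$ labels by placing a grid on the simplex, as in Gopalan et al. [7]. This is the source of the bound $(k/\sigma)^{O(k)}$ above. The multiclass boosting theories of [15, 4] avoid an exponential dependence on $k$, but they use the labels to set weights and costs, which does not preserve (1). Aslam and Decatur [3] boost weak learners that use only statistical queries. The weak learner in Section 4 relies instead on Gaussian elimination.

## 3 Boosting with Few Labels

Throughout this section, $\theta=1-\eta$.

**Theorem 1.** *Suppose a class has a weak learner whose edge is $\sigma$ for variance $\epsilon/16$ and noise rate $1-\theta/2$. Let*

$$N=\left(\frac3\theta\ln\frac{32k}{\sigma}\right)^{k}.$$

*Then the algorithm of Figure 1 learns the class to error $\epsilon$ at noise rate $\eta$, with $O(N\log k/(\epsilon\sigma^2))$ calls to the weak learner. Its running time is polynomial in $N,1/\sigma,1/\epsilon,1/\delta$ and the running time of the weak learner.*

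Since $z^k\le k!\,e^z$ for $z\ge 0$, we have $N\le(3/\theta)^k\,k!\cdot32k/\sigma$. This gives the first half of Result 1.

The main tool is the following lemma, which we prove in Section 3.1.

**Lemma 1.** *Let $w_1,\dots,w_k:X\to[1-\theta/2,\,1]$ be known functions, and let $\mathcal D_w$ be the distribution proportional to $w_{c(x)}(x)\,\mathcal D(x)$. There is a filter that accepts an example from $\mathcal D$ of noise rate $\eta$ with probability at least $1/4$, and relabels it. Conditioned on acceptance, the result is exactly an example from $\mathcal D_w$ of noise rate $1-\theta/2$.*

Rejecting and flipping labels while keeping the noise uniform is an idea from [11], and inverting the noise is standard [16]. Label channels that depend on $x$ are also used in [8], to certify hardness. The update in step 6 follows the familiar scheme of improving a model with a test that distinguishes it from the truth [19].

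> 1. Let $F_1,\dots,F_k:=0$ and $\zeta:=\sigma/(16k)$.
> 2. Let $p_i(x):=e^{F_i(x)}/\sum_l e^{F_l(x)}$. Let $a_i(x)$ be $p_i(x)+\zeta$ rounded down to the grid $\{\zeta(1-\theta/2)^{-t}: t=0,1,\dots\}$. Let $w_i(x):=a_i(x)/(p_i(x)+\zeta)$. A *cell* is a level set of the vector $a(x)$.
> 3. Estimate the mass of each cell to within $\epsilon/(16N)$. Call a cell *large* if its estimate is at least $3\epsilon/(8N)$. In each large cell, estimate the conditional probability of each value of $c$ to within $\epsilon/16$.
> 4. If every large cell has a label with estimate at least $1-\epsilon/4$, OUTPUT the hypothesis that predicts these labels on the large cells and label 1 elsewhere.
> 5. Otherwise take a large cell $S$ with no such label. Using Lemma 1, run the weak learner on $\mathcal D':=(\mathcal D\,|\,S)_w$ to get $(h,j)$. Find $\bar h\in[-1,1]$ within $\sigma/2$ of $\mathrm E_{\mathcal D'}[h]$.
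> 6. Let $T_i(x):=I(x\in S)\,w_i(x)\,(h(x)-\bar h)\left(I(i=j)-\frac{a_j(x)}{\sum_l a_l(x)}\right)$. Set $F_i:=F_i+\frac{\sigma}{32}T_i$ for all $i$, and go to 2.

**Fig. 1.** A noise-tolerant booster for $k$ labels.

*Proof (of Theorem 1).* Each $a_i$ takes at most $1+(2/\theta)\ln(2/\zeta)$ values, so there are at most $N$ cells. Also $w_i\in[1-\theta/2,1]$, as Lemma 1 requires. We use fresh examples in every round and divide $\delta$ among the rounds. We may therefore assume that all estimates and all calls succeed.

The cells that are not large have total mass less than $\epsilon/2$. Hence a hypothesis output in step 4 has error at most $\epsilon/2+5\epsilon/16<\epsilon$.

Now suppose we reach step 5. Then $\Pr[S]\ge\epsilon/(4N)$, and $\Pr[c(x)\ne i\mid S]\ge3\epsilon/16$ for all $i$. The weights lie in $[1/2,1]$, so (2) gives $\mathrm{var}(c)\ge\epsilon/16$ under $\mathcal D'$. Thus $\mathrm{cov}_j(h)\ge\sigma$ under $\mathcal D'$. The ratio $b=a_j/\sum_l a_l$ is constant on $S$, and so

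$$\mathrm E_{\mathcal D}[T_{c(x)}(x)\mid S]=\mathrm E_{\mathcal D}[w_{c(x)}(x)\mid S]\cdot \mathrm E_{\mathcal D'}\big[(h-\bar h)(I(c=j)-b)\big]\ge\frac12\Big(\sigma-\frac\sigma2\Big)=\frac\sigma4. \tag{4}$$

On the other hand, $(p_i+\zeta)w_i=a_i$ implies $\sum_i(p_i+\zeta)T_i=0$ at every point. Since $|T_i|\le2$,

$$\sum_i p_i(x)T_i(x)\le2k\zeta=\frac\sigma8. \tag{5}$$

Consider the potential $\Phi=\mathrm E_{\mathcal D}[-\ln p_{c(x)}(x)]$. It starts at $\ln k$ and is never negative. Let $\alpha=\sigma/32$. By Hoeffding's lemma, step 6 changes $-\ln p_{c(x)}(x)$ at a point of $S$ by

$$\ln\sum_i p_ie^{\alpha T_i}-\alpha T_{c(x)}\ \le\ \alpha\sum_ip_iT_i+2\alpha^2-\alpha T_{c(x)}.$$

It changes nothing outside $S$. By (4) and (5), $\Phi$ drops by at least

$$\Pr[S]\left(\frac{\alpha\sigma}{8}-2\alpha^2\right)\ge\frac{\epsilon\sigma^2}{2048N}.$$

This bounds the number of rounds. Each example for the weak learner costs $O(N/\epsilon)$ draws in expectation, and $F(x)$ is evaluated by replaying the rounds. □

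The logarithm raised to the power $k$ is inherent in black-box boosting. A *black-box booster* may run the weak learner on any examples of its own making, and may evaluate the hypotheses returned. It must succeed whenever the weak learner meets Definition 2, even if that learner consults an oracle. Oracle steps have unit cost.

**Theorem 2.** *Fix $\eta\in(0,1)$, and let $k=\omega(\log n/\log\log n)$ with $k\le\log^2n$. For every polynomial-time black-box booster, there are concepts with $k$ labels, distributions, and an efficient weak learner with an oracle, for which the booster has error at least $1/3$ with probability $1-o(1)$.*

The proof is in the appendix.

### 3.1 Proof of Lemma 1

Fix $x$, and define for labels $i,l$

$$g(i,l)=\frac{w_i(x)}2\left(\frac\theta2I(i=l)+\frac{1-\theta/2}{k}\right),\qquad \bar g(l)=\frac1k\sum_ig(i,l).$$

On seeing the label $y$, the filter outputs $(x,l)$ with probability

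$$Q(y,l)=\frac{g(y,l)-\eta\,\bar g(l)}{\theta},$$

and it rejects with the remaining probability.

These numbers are nonnegative, because $\bar g(l)\le1/(2k)$ and $g(y,l)\ge(1-\theta/2)^2/(2k)\ge\eta/(2k)$. Since $\sum_lg(i,l)=w_i(x)/2$, we also have

$$\sum_lQ(y,l)\le\frac{1-(1-\theta)(1-\theta/2)}{2\theta}\le\frac34.$$

So the filter is well defined. By (1), $\mathrm E[g(y,l)\mid x]=\theta g(c(x),l)+\eta\bar g(l)$. Hence, given $x$, the output is $(x,l)$ with probability exactly $g(c(x),l)$. In other words, $x$ is accepted with probability $w_{c(x)}(x)/2\ge1/4$, and its new label has noise rate $1-\theta/2$. □

## 4 A Weakly Learnable Class That Is Hard to Learn

An *LPN sample* with secret $s\in\mathbb F_2^d$ and rate $\tau$ is a pair $(a,\,a\cdot s+\xi)$. Here $a\in\mathbb F_2^d$ is uniform, and $\xi$ is an independent bit that equals 1 with probability $\tau$. We use the subexponential form of the low-noise LPN assumption (see [1]).

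**Assumption 1.** *There is a constant $\kappa>0$ such that every algorithm running in time $2^{d^\kappa}$ has advantage $o(1)$ in distinguishing a source of uniformly random pairs from a source of LPN samples with a uniform secret and rate $\tau=d^{-\kappa}$.*

In this section $k$ is the only size parameter.

**Theorem 3.** *Under Assumption 1, for all large $k$ there is a set $X_k$ of strings of length $\mathrm{poly}(k)$, and a class $\mathcal C_k$ of concepts $X_k\to[k]$ with circuits of size $\mathrm{poly}(k)$, such that the following hold.*

*(a) The class has a weak learner with edge $v^2k^{-O(\log k)}$ and running time $k^{O(\log k)}\,\mathrm{poly}(1/v,1/(1-\eta),\log(1/\delta))$.*

*(b) Fix a rational $\eta\in(0,1)$ and an algorithm that, together with its hypothesis, runs in time $2^{k/16}$. For all large $k$, there are a concept and a distribution for which, with probability more than $1/2$, the hypothesis has accuracy less than $10/k$.*

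To obtain Result 2, take $k=\min(K(n),\lceil\log^2n\rceil)$ and pad the strings to length $n$. Then $k^{O(\log k)}$ is at most polynomial in $n$, while $2^{k/16}$ is superpolynomial.

**The construction.** Let $q=2^J$ be the power of two with $2q<k\le4q$. Let $d=k^C$ for a fixed integer $C\ge2/\kappa$, so that $\tau\le k^{-2}$. Let $M=10d$. We identify $2q$ of the labels with the pairs $(e,z)\in\mathbb F_2^J\times\mathbb F_2$, and call one further label $\bot$. Any other labels arise only from noise.

An *index* is a function $u:\mathbb F_2^J\to\mathbb F_2$, so there are $2^q$ indices. A *table* consists of a matrix $G\in\mathbb F_2^{M\times d}$ and, for each index $u$, an affine map $\phi_u:\mathbb F_2^d\to\mathbb F_2^J$. We will fix one table for each $k$ by the probabilistic method. The domain is

$$X_k=\{(u,\phi_u,G,g')\ :\ u\text{ an index},\ g'\in\mathbb F_2^M\}.$$

A concept is specified by a *secret* $s\in\mathbb F_2^d$ and a *hint* $g\in\mathbb F_2^M$ within Hamming distance $M/(200q)$ of $Gs$. It is

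$$c_{s,g}(u,\phi_u,G,g')=\begin{cases}(e,u(e))\text{ with }e=\phi_u(s)&\text{if }g'=g,\\ \bot&\text{otherwise.}\end{cases}$$

We call $\phi_u(s)$ the *pattern* of the point. Learners see the table only through their examples.

Let $\mathcal P$ be the space of functions $\mathbb F_2^d\to\mathbb F_2$ of degree at most $J$. Let $\Delta\le(d+1)^J$ be its dimension, and put $m=\Delta^2=k^{O(\log k)}$. The key fact is that *every* large set of points that omits a pattern reveals the secret.

**Lemma 2.** *There is a randomized algorithm with running time $k^{O(\log k)}$ for which a uniformly random table has the following property with probability $1-o(1)$. For every concept $c_{s,g}$, every $e\in\mathbb F_2^J$, and every set of $qm$ distinct points that have hint $g$ and pattern different from $e$, the algorithm, given these points and $e$, outputs a list that contains $s$ with probability at least $0.9$.*

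We call such a table *good*, and prove the lemma in Section 4.1. For hardness we also need to turn parity noise into label noise. A more general reduction of this kind appears in [6]. The appendix proves the case we need directly.

**Lemma 3.** *Fix a rational $\eta\in(0,1)$ and let $k$ be large. Let $\xi\in\mathbb F_2^J$ have independent bits of mean $\tau$. Given an index $u$ and $e+\xi$, one can sample in time $\mathrm{poly}(k)$ a label distributed as $(e,u(e))$ with noise of rate $\eta$.*

*Proof (of Theorem 3).* **Part (a).** Fix any good table, and let $\alpha=1/(100q^2m^2)$. The weak learner draws $\lceil100/(\alpha v)\rceil$ points and lists three kinds of candidate:

- the function $I(x=x_0)$, for each point $x_0$ drawn;
- the function $I(u(e)=z)$, for each pair $(e,z)$;
- for each hint $g'$ that occurs at least $qm$ times and each $e$, the functions $I(c_{s',g'}(x)=j)$ for all $j$, where $s'$ ranges over the output of Lemma 2 on $e$ and the first $qm$ points with hint $g'$.

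Let the target be $c=c_{s,g}$, with $\mathrm{var}(c)\ge v$. By (2) applied to $\bot$, the points with hint $g$ have mass at least $v/2$. Let $P$ be $\mathcal D$ conditioned on these points. We show that, with probability at least $1/2$, some candidate has covariance at least $\alpha^2v^2/4$ with some label. By Section 2.1 this suffices.

**Case 1:** some point has $P$-mass at least $\alpha$. This point is drawn with probability at least $1-e^{-50}$. By (3), its indicator has covariance at least $\alpha v^2/4$.

**Case 2:** some pair $j=(e,z)$ has $P[c=j]\ge\alpha$ and $P[u(e)\ne z]\ge\alpha$. Let $h=I(u(e)=z)$. Since $c(x)=j$ implies $h(x)=1$, we get $\mathrm{cov}_j(h)=\pi_j\Pr_{\mathcal D}[h=0]\ge\alpha^2v^2/4$.

**Case 3:** neither of these holds. There must be an $e$ for which both values of $u(e)$ have $P$-probability at least $1/(2q)$. Otherwise, by a union bound, the coordinatewise majority index would have mass more than $1/2$, and we would be in Case 1.

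Since $1/(2q)\ge\alpha$ and Case 2 fails, the labels $(e,0)$ and $(e,1)$ each have $P$-probability less than $\alpha$. So the pattern $e$ has $P$-probability less than $2\alpha$.

With probability at least $0.99$, we draw $qm$ or more points with hint $g$. Moreover, $qm$ independent draws from $P$ are distinct and avoid the pattern $e$, except with probability at most $(qm)^2\alpha/2+2\alpha qm<0.03$. By Lemma 2, the secret $s$ is listed with probability more than $1/2$. Then (3) gives a candidate with covariance at least $v/k\ge\alpha^2v^2/4$.

**Part (b).** For the concept $c_{s,g}$, we use the uniform distribution on the points with hint $g$. Fix $\eta$ and an algorithm $L$, and cut off $L$ and its hypothesis at the time bound. Say that $L$ *wins* on a table if, for every concept, it reaches accuracy $10/k$ with probability at least $1/2$. Let $\beta_k$ be the probability that $L$ wins on a uniformly random table. We first show that $\beta_k\to0$, by building a distinguisher for Assumption 1.

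The distinguisher uses its first $M$ samples as the rows of $G$ and the bits of $g$. To make a point, it picks a uniform index $u$ and a uniform $b\in\mathbb F_2^J$. It stacks $J$ new samples into a matrix $A$ and a vector $o$, and sets $\phi_u(t)=At+b$. It labels the point by applying Lemma 3 to $u$ and $o+b$.

It runs $L$ on such examples and then makes $q^2$ further test points. It accepts if, on at least a $1.5/q$ fraction of them, the hypothesis predicts a pair whose first component is $o+b$. The total time is $2^{k/16}\mathrm{poly}(k)\le2^{d^\kappa}$.

Suppose the source is uniform. Then each test succeeds independently with probability at most $1/q$. By a Chernoff bound, the distinguisher accepts with probability $o(1)$.

Now suppose the source is LPN with secret $s$, so that $o+b=\phi_u(s)+\xi$. At most $2^{q/4}+q^2$ indices are drawn, and they are distinct with probability $1-o(1)$. By Markov's inequality, $g$ is within distance $M/(200q)$ of $Gs$ except with probability $200q\tau=o(1)$. Up to total variation distance $o(1)$, the experiment is therefore a run of $L$ on a uniformly random table and a concept of that table.

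With probability at least $\beta_k/2-o(1)$, the hypothesis then has accuracy at least $10/k\ge2.5/q$. In that event each test succeeds with probability at least $2.5/q-J\tau\ge2/q$. So the distinguisher accepts with probability at least $\beta_k/2-o(1)$, and Assumption 1 gives $\beta_k\to0$.

Finally, enumerate the countably many pairs $(L,\eta)$. If $i(k)\to\infty$ slowly enough, then for all large $k$ a random table has positive probability of being good while none of the first $i(k)$ pairs wins on it. Fix such a table for each $k$. □

### 4.1 Proof of Lemma 2

We linearize polynomial equations, following Arora and Ge [2]. The difficulty is that the points may be chosen adversarially, with knowledge of the table and the secret. The linearized system may then be far from determined. We show that it still confines $s$ to a small affine subspace, where the hint can be decoded.

For an index $u$ and distinct $e,e'\in\mathbb F_2^J$, define the $\mathbb F_2$-valued functions

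$$p_{u,e}(t)=I(\phi_u(t)=e),\qquad r_{u,e,e'}(t)=I(\phi_u(t)\in\{e,e'\}).$$

Choose a basis $\lambda_1,\dots,\lambda_J$ of the linear functionals on $\mathbb F_2^J$ such that $\lambda_i(e+e')=0$ for $i<J$ and $\lambda_J(e+e')=1$. Put $\ell_i(t)=1+\lambda_i(\phi_u(t)+e)$. Then

$$r_{u,e,e'}=\ell_1\cdots\ell_{J-1},\qquad p_{u,e}=r_{u,e,e'}\,\ell_J. \tag{6}$$

In particular $p_{u,e}\in\mathcal P$. In a random table, $\ell_1,\dots,\ell_J$ are independent uniform affine functions.

For a subspace $V\subseteq\mathcal P$ and a function $r$ of degree less than $J$, let $(V:r)$ be the space of affine functions $\ell$ with $r\ell\in V$. Call $u$ *exceptional* for $(V,e,e')$ if $p_{u,e}\in V$ and yet $(V:r_{u,e,e'})$ has codimension more than $2q$ among the affine functions.

**Lemma 4.** *With probability $1-o(1)$, a uniformly random table satisfies the following. (i) Every triple $(V,e,e')$ has fewer than $m$ exceptional indices. (ii) For every $t\ne0$, the vector $Gt$ has at least $M/4$ nonzero entries.*

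*Proof.* Fix a triple and an index $u$, and condition on $\ell_1,\dots,\ell_{J-1}$. By (6), $u$ is exceptional only if $\ell_J$ falls in a fixed subspace of codimension more than $2q$. This has probability at most $2^{-2q}$, independently for different indices.

There are at most $2^{\Delta^2}=2^m$ subspaces $V$, at most $q^2$ pairs $(e,e')$, and at most $2^{qm}$ sets of $m$ indices. So (i) fails with probability at most $q^2\,2^{m+qm-2qm}=o(1)$.

By Hoeffding's inequality, (ii) fails with probability at most $2^d\exp(-M/8)=o(1)$. □

*Proof (of Lemma 2).* Take a table satisfying Lemma 4, and let $Y$ be the set of the $qm$ given indices. The algorithm computes

$$V=\mathrm{span}\{p_{u,e}:u\in Y\}.$$

For each $u\in Y$ and $e'\ne e$, it computes the set $Z_{u,e'}$ of common zeros of $(V:r_{u,e,e'})$. It then picks $8q$ of the $M$ equations of the system $Gt=g$, independently and uniformly. If exactly one $t\in Z_{u,e'}$ satisfies them, it lists that $t$. (This last step is Prange's decoding method [17].) Everything is linear algebra in dimension at most $\Delta$, so the time is $k^{O(\log k)}$.

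No given point has pattern $e$, so every function in $V$ vanishes at $s$. By the pigeonhole principle, at least $m$ indices of $Y$ share some pattern $e'\ne e$. By (i), one of them, say $u$, is not exceptional for $(V,e,e')$. Write $r=r_{u,e,e'}$. Since $p_{u,e}\in V$, the space $(V:r)$ has codimension at most $2q$.

Because $u$ has pattern $e'$, we have $r(s)=1$. Thus every $\ell\in(V:r)$ satisfies $\ell(s)=r(s)\ell(s)=0$. It follows that $Z_{u,e'}$ is an affine subspace of dimension at most $2q$ that contains $s$.

The secret satisfies all of the $8q$ chosen equations with probability at least $1-8q/(200q)=0.96$. By (ii), the probability that some other $t\in Z_{u,e'}$ agrees with $s$ on the chosen rows of $G$ is at most $2^{2q}(3/4)^{8q}\le2^{-q}$. So $s$ is listed with probability at least $0.9$. □

## 5 Conclusions and future work

Under random label noise, the worst-case price of passing from weak to strong learning is exponential in the number of labels. Up to polynomial factors it is at most $k^{O(k)}$, and under Assumption 1 it is at least $2^{\Omega(k)}$. Neither noise nor a large label set causes this alone.

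For black-box boosters, the threshold is $\Theta(\log n/\log\log n)$ labels. For arbitrary algorithms, our results leave a factor of $\log\log n$ open. Section 4 unlocks the concept when a class is missing, whereas the oracle of Theorem 2 also does so when a rare class is too frequent. We do not know how to imitate the second behavior from a standard assumption.

The domain in Theorem 3 is a randomly chosen set of strings, and we have no efficient test for membership in it. A separation over the full cube, or for a geometric class, remains open. It would also be useful to know the weakest strengthening of Definition 2 that can be boosted under noise at a cost polynomial in $k$.

## References

1. Alekhnovich, M. (2003). More on average case vs approximation complexity. In *Proceedings of FOCS*.
2. Arora, S., and Ge, R. (2011). New algorithms for learning in presence of errors. In *Proceedings of ICALP*.
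3. Aslam, J., and Decatur, S. (1998). General bounds on statistical query learning and PAC learning with noise via hypothesis boosting. *Information and Computation*, 141, 85–118.
4. Brukhim, N., Daniely, A., Mansour, Y., and Moran, S. (2023). Multiclass boosting: simple and intuitive weak learning criteria. arXiv:2307.00642.
5. Globus-Harris, I., Harrison, D., Kearns, M., Roth, A., and Sorrell, J. (2023). Multicalibration as boosting for regression. arXiv:2301.13767.
6. Golowich, N., Moitra, A., and Rohatgi, D. (2024). On learning parities with dependent noise. Preprint.
7. Gopalan, P., Kalai, A., Reingold, O., Sharan, V., and Wieder, U. (2022). Omnipredictors. In *Proceedings of ITCS*.
8. Gopalan, P., Prabhakaran, M., and Tankala, P. (2026). Universal hardness from masking channels. arXiv:2611.05296.
9. Kalai, A. (2004). Learning monotonic linear functions. In *Proceedings of COLT*, 487–501.
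10. Kalai, A. (2007). Learning nested halfspaces and uphill decision trees. In *Proceedings of COLT*.
11. Kalai, A., and Servedio, R. (2005). Boosting in the presence of noise. *Journal of Computer and System Sciences*, 71, 266–290.
12. Kearns, M., and Schapire, R. (1994). Efficient distribution-free learning of probabilistic concepts. *Journal of Computer and System Sciences*, 48, 464–497.
13. Long, P., and Servedio, R. (2005). Martingale boosting. In *Proceedings of COLT*.
14. Mansour, Y., and McAllester, D. (2002). Boosting using branching programs. *Journal of Computer and System Sciences*, 64, 103–112.
15. Mukherjee, I., and Schapire, R. (2013). A theory of multiclass boosting. *Journal of Machine Learning Research*, 14.
16. Natarajan, N., Dhillon, I., Ravikumar, P., and Tewari, A. (2013). Learning with noisy labels. In *Proceedings of NIPS*.
17. Prange, E. (1962). The use of information sets in decoding cyclic codes. *IRE Transactions on Information Theory*, 8.
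18. Schapire, R. (1990). The strength of weak learnability. *Machine Learning*, 5, 197–227.
19. Trevisan, L., Tulsiani, M., and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Proceedings of CCC*.

## A Additional Proofs

*Proof (of Lemma 3).* Call the $q$ labels $(e',u(e'))$ *consistent*. The target distribution gives them total mass $\omega=1-\eta+\eta q/k$, and it is uniform on the other labels. So with probability $1-\omega$ we output a uniform inconsistent label.

Otherwise we must output $(e',u(e'))$, where $e'+e$ has the law $(1-\rho)\delta_0+\rho U$. Here $\rho=\eta q/(k\omega)$, $\delta_0$ is the point mass at $0$, and $U$ is uniform on $\mathbb F_2^J$. Define

$$B(z)=\frac{(1-\tau)^{J-|z|}(-\tau)^{|z|}}{(1-2\tau)^J},\qquad \nu=(1-\rho)B+\rho U,$$

where $|z|$ is the Hamming weight. Checking one coordinate at a time shows that $B$ has total mass 1, and that its convolution with the law of $\xi$ is $\delta_0$. For large $k$ we have $B(z)\ge-2\tau$, and hence $\nu(z)\ge\eta/k-2/k^2\ge0$. So $\nu$ is a probability distribution. Adding an independent draw from $\nu$ to $e+\xi$ gives the required $e'$. □

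*Proof (of Theorem 2).* Let $R=k^2/\eta$, $\lambda=32R^2$ and $\Lambda=\lfloor\log_\lambda n\rfloor$. In this proof, $m=n^2$. Take

$$X=\{x\in\{0,\dots,\Lambda\}^k: x[1]=x[2]=0\}.$$

Since $\lambda$ is polylogarithmic in $n$, we have $|X|=(\log n)^{(1-o(1))k}=n^{\omega(1)}$. Choose the values $c(x)$ independently, with $\Pr[c(x)=j]$ proportional to $\lambda^{-x[j]}$.

An oracle query consists of a label $j$, a level $a$, and $m$ distinct points with $x[j]=a$. The query is *skewed* if the fraction of these points with $c(x)=j$ lies outside $[\lambda^{-a}/(2R),\,2R\lambda^{-a}]$. On a skewed query, the oracle grants access to $c$. On any other query, it is silent.

*The weak learner.* Let $\beta=1/(2k(\Lambda+1))$ and $\alpha=\beta/(100m^2)$. Draw $\lceil10/\alpha\rceil$ points, and list their indicators and all the functions $\pm I(x[j]=a)$. For each $(j,a)$, query the first $m$ points with $x[j]=a$, if they exist and are distinct. If access to $c$ is granted, also list the functions $I(c(x)=j)$.

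Fix any $c$ and any distribution with $\mathrm{var}(c)\ge v$. If some point has mass at least $\alpha$, then (3) applies. Otherwise there is a $j$ for which no value of $x[j]$ has probability above $1-1/(2k)$. Hence two values $a<a'$ of $x[j]$ each have probability at least $\beta$. Both of the corresponding queries are made with probability at least $0.9$.

Suppose that $\Pr[c(x)=j\mid x[j]=a]$ lies outside $[\lambda^{-a}/(4R),\,4R\lambda^{-a}]$, or that the same holds for $a'$. Since $m\lambda^{-\Lambda}\ge n$, a Chernoff bound shows that a skewed query is made with probability more than $1/2$. Then (3) applies again.

If neither holds, the two conditional probabilities differ by at least

$$\lambda^{-a}\left(\frac1{4R}-\frac{4R}\lambda\right)\ge\frac1{8Rn}.$$

So one of them differs from $\pi_j$ by at least $1/(16Rn)$. The corresponding function $\pm I(x[j]=a)$ or $\pm I(x[j]=a')$ has covariance at least $\beta/(16Rn)$. By Section 2.1, we obtain an efficient weak learner.

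*The booster.* Let $\mathcal D$ be uniform on $X$. With probability $1-o(1)$, no point occurs twice among the booster's polynomially many examples. Given such examples, the values $c(x)$ remain independent. The prior probability that $c(x)=j$ lies in $[\lambda^{-x[j]}/k,\,\lambda^{-x[j]}]$, and one noisy label changes it by a factor of at most $k/\eta$. So the posterior probability lies in $[\lambda^{-x[j]}/R,\,R\lambda^{-x[j]}]$.

Consider the run in which the oracle is always silent. Its queries depend only on the examples and on the coins of the two algorithms. By a Chernoff bound, each query is skewed with probability $\exp(-\Omega(n/R))$. Hence this run coincides with the real run with probability $1-o(1)$.

The output of the silent run is independent of $c$ at the unseen points, which form a $1-o(1)$ fraction of $X$. At each of them, no label has probability more than $1/2$, because labels 1 and 2 tie for the most likely. By Hoeffding's inequality, the error is at least $1/3$ with probability $1-o(1)$. Averaging over $c$ gives a fixed concept for which this holds. □
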